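# The Optimization Threshold of Two-Layer ReLU Networks: Sharp Sample Size, and Inputs without Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide ReLU network trained from small initialization on noisy linear data can stop short of interpolation and return a least squares estimator. Boursier and Flammarion proved this for $n\gtrsim d^3\log d$ samples, provided the inputs keep a margin from the hyperplane orthogonal to the teacher. We show that $n\gtrsim d^2$ suffices under the same hypotheses. With sub-Gaussian noise and a margin of constant size, $n\gtrsim d\log d$ suffices, and this order cannot be lowered. We then remove the margin. The phenomenon persists at constant noise level when the input density vanishes on the hyperplane at any polynomial rate, and it holds for Gaussian inputs when the noise is small. All results hold at every width and describe the limit of infinite training time.

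## 1 Introduction

Whether an overparametrized network fits the noise in its labels depends on how it is trained. Global convergence is known in the kernel regime (Jacot et al., 2018), in mean-field limits (Chizat & Bach, 2018), and on orthogonal or nearly orthogonal inputs (Dana et al., 2025; Town et al., 2026). It can fail because activation patterns freeze (Holzmüller & Steinwart, 2022) or because interpolators are unstable (Qiao et al., 2024). It can also fail because small neurons align with a few directions before they grow (Maennel et al., 2018; Boursier & Flammarion, 2025b).

Boursier & Flammarion (2025a) showed that this last failure can help. For a noisy linear teacher, once the sample size passes an *optimization threshold*, gradient flow converges at any width to a pair of ordinary least squares (OLS) estimators. Their theorem needs $n\gtrsim d^3\log d$ and a margin condition, which excludes every input distribution of full support.

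Two recent works treat a linear teacher with Gaussian inputs. Tinaz et al. (2026) prove convergence from $O(d)$ samples for two neurons. Tsikouras et al. (2026) prove alignment and approximate fitting at any width, up to a finite time. Both theorems assume noiseless labels, so they do not decide whether a wide network eventually fits noise. On that question, the theorem of Boursier & Flammarion (2025a) is the best result we know for this model.

**Contributions.** We determine the sample size at which the OLS limit appears, and we extend the phenomenon to inputs without margin.

**Theorem 1 (Informal).** *Train a two-layer ReLU network of any width by gradient flow, from small initialization, on $n$ noisy samples of a linear teacher in dimension $d$.*

1. *Under the hypotheses of Boursier & Flammarion (2025a), their conclusion holds for $n\gtrsim d^2$.*
2. *With sub-Gaussian noise and a constant margin, the threshold for convergence to OLS is of order $d\log d$, and this order is sharp.*
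3. *Without margin, the flow still converges to a local minimum close to OLS if the input density vanishes polynomially on the teacher's hyperplane, or if the noise is small.*

## 2 Preliminaries

### 2.1 Notations

Norms are Euclidean or operator norms, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. The constants $C,c>0$ and those in $O(\cdot)$ depend only on the parameter $K$ below. We assume $d\ge2$ and write
$$\ell=\log n,\qquad \nu=d/n,\qquad \varepsilon=\sqrt{\nu\ell},\qquad [z]_+=\max(z,0),\qquad [z]_-=\min(z,0).$$
For $B\subset[n]$, the matrix $X_B$ has columns $(x_k)_{k\in B}$, and $X=X_{[n]}$. The vectors $y_B,\eta_B$ are defined likewise. We set
$$B(u,v)=\{k:(u^\top x_k)(v^\top x_k)\le0\}.$$
For $k\in B(u,v)$, both $|u^\top x_k|$ and $|v^\top x_k|$ are at most $|(u-v)^\top x_k|$.

### 2.2 Setting

**Assumption 1.** The samples $(x_k,y_k)_{k\le n}$ are i.i.d. with $y=\beta^\top x+\eta$ and $\|\beta\|=1$. The input $x$ has a symmetric density and covariance $\Sigma$, and $\|v^\top x\|_{\psi_2}\le K$ for all unit $v$. The noise is centered and independent of $x$, with $\mathbb E\eta^4\le K^4$.

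The normalization $\|\beta\|=1$ is obtained by rescaling labels, parameters and time. The network and the loss are
$$h_\theta(x)=\sum_{i=1}^m a_i[w_i^\top x]_+,\qquad L(\theta)=\frac1n\sum_{k=1}^n(h_\theta(x_k)-y_k)^2.$$
A *gradient flow* is any locally absolutely continuous solution on $[0,\infty)$ of $\dot\theta\in-\partial L(\theta)$, where $\partial$ is the Clarke subdifferential.

For $s\in\{+,-\}$, let $S_s=\{k:s\beta^\top x_k>0\}$, and let $\hat\beta_s$ be the OLS estimator on $S_s$. The limit found by Boursier & Flammarion (2025a) is
$$\hat h(x)=[\hat\beta_+^\top x]_++[\hat\beta_-^\top x]_-.$$

### 2.3 Training dynamics

**Initialization.** A flow has *scale* $\lambda$ if the $a_i(0)$ are nonzero, take both signs, and satisfy
$$\|w_i(0)\|\le\tfrac12|a_i(0)|,\qquad \textstyle\sum_i a_i(0)^2\le\lambda^2 .$$
The random initialization of Boursier & Flammarion (2025a) has this property with probability $1-2^{1-m}$.

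**Neuron dynamics.** Let $\zeta(w)=(\mathbf 1\{w^\top x_k>0\})_k$ and $\mathcal P=\{\zeta(w):w\ne0\}$. Almost surely any $d$ inputs are linearly independent. Every pattern in $\mathcal P$ is then attained by some $w$ with all $w^\top x_k\neq0$, and $|\mathcal P|\le n^d$ (Cover, 1965). Let $Z(w)$ be the convex hull of the patterns that agree with $\zeta(w)$ wherever $w^\top x_k\ne0$.

The Clarke subdifferential is the convex hull of limits of gradients taken outside any fixed null set (Clarke, 1983, Theorem 2.5.1). Hence, for almost every $t$, there are $\zeta_i\in Z(w_i)$ with
$$\dot w_i=a_iD_i,\quad \dot a_i=w_i^\top D_i,\quad D_i=D(\zeta_i,h_\theta),\quad\text{where } D(\zeta,f)=\frac2n\sum_k\zeta_k(y_k-f(x_k))x_k .$$
The quantity $a_i^2-\|w_i\|^2$ is conserved. So $a_i^2\ge\frac34a_i(0)^2$, the sets $I_s=\{i:sa_i>0\}$ are constant, and $u_i=w_i/a_i$ stays in the unit ball. Put
$$p_s=\sum_{i\in I_s}a_i^2,\qquad b_s=\sum_{i\in I_s}a_i^2u_i .$$
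Then $h_\theta(x)=\sum_s\sum_{i\in I_s}a_i^2[u_i^\top x]_s$, and
$$\frac{d}{dt}\log|a_i|=u_i^\top D_i,\qquad \dot u_i=(I-u_iu_i^\top)D_i,\qquad \dot b_s=\sum_{i\in I_s}a_i^2(I+u_iu_i^\top)D_i. \tag{1}$$

**Spread of a cluster.** For $i,j\in I_s$, let $\omega_{ij}=1-u_i^\top u_j\ge\frac12\|u_i-u_j\|^2$. Differentiating $a_ia_j-w_i^\top w_j$ gives
$$\frac{d}{dt}(a_ia_j\omega_{ij})=a_ia_j\,(u_i-u_j)^\top(D_i-D_j). \tag{2}$$
When $D_i=D_j$, this is the known conservation law of linear networks (Arora et al., 2018; Du et al., 2018). We also use it for neurons with different patterns.

## 3 Geometry of the gradient with many samples

Define
$$H(\zeta)=\frac2n\sum_k\zeta_kx_kx_k^\top,\qquad \xi(\zeta)=\frac2n\sum_k\zeta_k\eta_kx_k,\qquad g(\zeta)=H(\zeta)\beta+\xi(\zeta)=D(\zeta,0).$$
Write $H_s,\xi_s,g_s$ for their values at $\zeta(s\beta)$, so that $\hat\beta_s=H_s^{-1}g_s=\beta+H_s^{-1}\xi_s$. By symmetry, $\mathbb EH_s=\Sigma$. For $n\ge Cd$, Bernstein's inequality on a net of the sphere gives, with probability at least $1-C/n$,
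$$\|H_s-\Sigma\|\le C\sqrt{\tfrac{d+\ell}{n}},\qquad\text{and}\qquad \|\xi_s\|\le C\sigma\sqrt{\tfrac{d+\ell}{n}}\ \text{ if }\|\eta\|_{\psi_2}\le\sigma. \tag{3}$$
The next three results are uniform over patterns. They hold under Assumption 1 and are proved in Appendix A.

**Proposition 1.** *If $n\ge d^2$, then $\mathbb E\max_{\zeta\in\mathcal P}\|g(\zeta)-\Sigma\beta\|^2\le Cd/n$.*

For this model, the concentration bound of Boursier & Flammarion (2025a) gives a deviation of order $\sqrt{d^2\log n/n}$.

**Proposition 2.** *Let $\|\eta\|_{\psi_2}\le\sigma\le K$ and $n\ge Cd\ell$. With probability at least $1-C/n$, for all sets $B$ of size $j\ge1$ and all $\zeta,\zeta'\in\mathcal P$,*
$$\|X_B\|^2\le C\big(d+j\log\tfrac{en}j\big),\qquad \|y_B\|^2\le Cj\log\tfrac{en}j,\qquad \max_k|\eta_k|\le C\sigma\sqrt\ell, \tag{4}$$
$$\|H(\zeta)-\Sigma\|\le C\varepsilon,\qquad \|\xi(\zeta)\|\le C\sigma\varepsilon, \tag{5}$$
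$$\|\xi(\zeta)-\xi(\zeta')\|\le C\sigma\varepsilon\|X_B\|/\sqrt n\quad\text{if }\zeta=\zeta'\text{ outside }B. \tag{6}$$

By convexity, (5) extends to every $Z(w)$. Likewise, (6) extends to $\zeta\in Z(su)$ and $\zeta'\in Z(sv)$ with $B=B(u,v)$.

**Proposition 3.** *Suppose in addition that $\mathbb P(|v^\top x|\le t)\le Kt$ for all unit $v$ and $t>0$. With probability at least $1-C/n$, for all $u,v$ with $\|u\|\ge1/2$,*
$$\|X_{B(u,v)}\|^2/n\le C\ell^2(\|u-v\|+\nu). \tag{7}$$

## 4 Optimization threshold with and without margin

We begin with inputs that have a margin.

**Assumption 2.** For some $R\le K\sqrt d$, we have $\|x\|\le R|\beta^\top x|$ almost surely and $\|\Sigma-I\|\le1/(2R)$.

The hypotheses of Boursier & Flammarion (2025a) imply Assumptions 1 and 2. The parameter $K$ then depends on the same quantities as their constants.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and consider either of the following cases.*

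- *(a) $n\ge Cd^2$.*
- *(b) $n\ge Cd\log d$, $\|\eta\|_{\psi_2}\le K$, and $|\beta^\top x|\ge1/K$ almost surely.*

*With probability at least $1-Cd^2/n$ in case (a), and $1-C/n$ in case (b), every gradient flow of any width and of scale $\lambda\le c/d$ converges to a local minimum $\theta_\infty$ of $L$, with the following properties.*

*In case (a), $h_{\theta_\infty}=\hat h$ on the whole support of $x$. In case (b), $h_{\theta_\infty}=\hat h$ at every training input and outside a set of probability at most $1/n$, and*
$$\mathbb E_x(h_{\theta_\infty}(x)-\beta^\top x)^2\le C(d+\log n)/n.$$

The order $d\log d$ is necessary. Take $\beta=e_1$, $\eta\sim\mathcal N(0,1)$ and $x=(x^{(1)},x')$. Let $x^{(1)}$ have variance $1$ and a symmetric density supported on $\pm[\frac12,\frac32]$. Let $x'$ be independent of $x^{(1)}$ and uniform on the ball of radius $\sqrt{d+1}$ in $\mathbb R^{d-1}$. Then $\Sigma=I$, and the distributional hypotheses of case (b) hold with an absolute $K$.

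**Proposition 4.** *In this example, let $d\to\infty$ with $Cd\le n\le cd\log d$. With probability tending to one, no gradient flow, of any width and from any initial point, converges to a network that agrees with $\hat h$ on the training inputs.*

We now drop the margin.

**Assumption 3.** $\Sigma=I$, $\|\eta\|_{\psi_2}\le\sigma\le K$, and $\mathbb P(|v^\top x|\le t)\le Kt$ for all unit $v$ and $t>0$.

Standard Gaussian inputs satisfy these conditions. The role of the margin is taken by the probability of a thin slab:
$$\pi=\sup_{\|u-\beta\|\le r_n}\mathbb P(|u^\top x|\le t_n),\qquad r_n=\sqrt\nu\,\ell^2,\qquad t_n=(\sigma+\sqrt\nu)\,d^{3/2}\ell^9/n .$$

**Theorem 3.** *Let Assumptions 1 and 3 hold and $n\ge Cd\log^{20}n$. With probability at least $1-C/n-4n\pi$, every gradient flow of any width and of scale $\lambda\le n^{-5}$ converges to a local minimum $\theta_\infty$ of $L$. At $\theta_\infty$, all neurons of the same sign have the same activation pattern on the training set, and*
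$$\big(\mathbb E_x(h_{\theta_\infty}(x)-\hat h(x))^2\big)^{1/2}\le C\big(\sigma\sqrt\nu/\ell+\nu^{3/2}\ell^7\big).$$

At fixed $\sigma>0$, this distance is negligible against the statistical error $\sigma\sqrt{d/n}$ of OLS.

**Corollary 1.** *In Theorem 3:*

1. *Always, and in particular for Gaussian inputs, $n\pi\le C(\sigma+\sqrt{d/n})\,d^{3/2}\log^9n$.*
2. *Suppose that, given the component of $x$ orthogonal to $\beta$, the density of $\beta^\top x$ at $z$ is at most $K|z|^\alpha$, for some $\alpha>0$. Then*
$$n\pi\le C_\alpha\, d^{3/2}\big(\sqrt{d/n}+d^{3/2}/n\big)^\alpha\log^{9+9\alpha}n .$$

Item 2 gives a threshold of at most $\max(d^{1+3/\alpha},d^{3/2+3/(2\alpha)})$, up to logarithms, at constant noise level. It covers the full-support density proportional to $|x^{(1)}|^\alpha\exp(-\frac{1+\alpha}2|x^{(1)}|^2-\frac12\|x'\|^2)$. For $\alpha=2$ the bound is $d^{5/2}$, which is below the one previously known with a margin.

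### 4.1 Sketch of proofs

As in Lyu et al. (2021) and Boursier & Flammarion (2025a,b), we split training into alignment, growth and final convergence.

**With a margin.** After alignment, all neurons of one sign share a pattern, and (2) makes them move almost as one neuron. It remains to show that this cluster never crosses a data hyperplane. A Euclidean estimate shows this once $\sqrt{d/n}\ll1/\sqrt d$, which gives case (a). For smaller $n$, the cluster may move farther than its distance to the nearest hyperplane. We then measure its motion in a seminorm built from the vectors $(H_s-I)^jx_k$, which we control by leaving out one sample at a time.

**Without a margin.** The clusters now cross many hyperplanes, and each crossing may split them. Propositions 2 and 3 show that $D_i$ is Lipschitz in $u_i$, with a small constant, up to an additive error of order about $\sigma d/n$. By (2), the cluster diameter stays of that order. The cluster centers approach a point that, for each $k$, can be approximated equally well without sample $k$. So the $k$-th hyperplane is unlikely to pass nearby, and each cluster is trapped in one activation cell.

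Leave-one-out arguments for gradient methods were developed by Ma et al. (2020). Counting changed activations through submatrix norms is a familiar device (Oymak & Soltanolkotabi, 2020). Concentration bounds that sharpen near the teacher appear in Tinaz et al. (2026), and the logistic growth of $p_\pm$ appears in Tsikouras et al. (2026).

### 4.2 Discussion

**The noise is never fitted.** In both theorems, the final training predictions lie in one of finitely many subspaces of dimension at most $2d$, all determined by the inputs. If the noise has a density, the limit therefore almost surely fails to interpolate, however large $m$ is. The good events depend only on the data. They cover all widths, all allowed initializations and all solutions of the differential inclusion at once.

**Limitations.** Proposition 4 shows sharpness for the OLS limit. It does not say that the network interpolates below $d\log d$. Theorem 3 needs an initialization scale that decreases with $n$, though not with $m$. For Gaussian inputs, it is informative only when $\sigma\ll d^{-3/2}$ and $n\gg d^4$, up to powers of $\log n$.

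## 5 Conclusion

With a constant margin and sub-Gaussian noise, the threshold for convergence to OLS is $d\log d$. A margin is not needed for the network to ignore the noise: it is enough that samples rarely fall in a thin slab near the teacher's hyperplane. Gaussian inputs with constant noise remain open.

# Appendix

## A Proofs of Section 3

Let $\chi_k$ be independent uniform signs.

### A.1 Proof of Proposition 1

By symmetry, $\mathbb Eg(\zeta(w))=\Sigma\beta$ for every $w\neq0$. Symmetrization therefore bounds the expectation by $16n^{-2}\,\mathbb E\max_\zeta\|\sum_k\chi_k\zeta_ky_kx_k\|^2$.

Condition on the data, let $A=\sum_ky_k^2x_kx_k^\top$, and fix a unit $v$. A class of VC dimension $d$ has $\delta$-covering number at most $(2/\delta)^{Cd}$ in $L^2$ of any probability measure (Vershynin, 2018, Theorem 8.3.18). Apply this to half-spaces, with weights proportional to $y_k^2(v^\top x_k)^2$. Dudley's tail bound (ibid., Theorem 8.1.6) then gives, with probability at least $1-2e^{-t^2}$,
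$$\max_\zeta\Big|\sum_k\chi_k\zeta_ky_kv^\top x_k\Big|\le C\|A\|^{1/2}(\sqrt d+t).$$
A union bound over a $\frac12$-net of size $5^d$ bounds the conditional expectation of the squared norm by $Cd\|A\|$. Finally, bounding $A-\mathbb EA$ in Frobenius norm,
$$\mathbb E\|A\|\le\|\mathbb EA\|+(n\,\mathbb Ey^4\|x\|^4)^{1/2}\le C(n+d\sqrt n)\le Cn.\qquad\square$$

### A.2 Proof of Proposition 2

For fixed $B$, Bernstein's inequality on a net gives $\|X_B\|^2\le C(d+j+t)$ and $\|y_B\|^2\le C(j+t)$, with probability at least $1-2e^{-t}$. Take $t=3j\log(en/j)$ and sum over the at most $(en/j)^j$ sets of each size. Together with the sub-Gaussian tail of $\eta$, this proves (4).

Given $X$ and a unit $v$, the sum $\sum_k(\zeta_k-\zeta_k')\eta_kv^\top x_k$ has sub-Gaussian norm at most $C\sigma\|X_B\|$, where $B$ is the set on which $\zeta\ne\zeta'$. A union bound over $\zeta,\zeta'\in\mathcal P\cup\{0\}$ and a net proves (6) and the second part of (5).

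For the first part, write
$$H(\zeta(w))=\tfrac1nXX^\top+\tfrac1n\textstyle\sum_k\operatorname{sign}(w^\top x_k)x_kx_k^\top,$$
with all $w^\top x_k\neq0$. The first term is within $C\varepsilon$ of $\Sigma$ by (3). Replacing $x_k$ by $\chi_kx_k$ preserves the law of the inputs and multiplies the $k$-th summand of the second term by $\chi_k$.

Condition on inputs satisfying (4). For a unit $v$, sort the numbers $(v^\top x_k)^2$ as $q_1\ge\dots\ge q_n$. By (4), $\sum_{j\le d}q_j\le Cd\ell$, and $q_j\le C\log(en/j)$ for $j>d$. Hence $\sum_{j>d}q_j^2\le Cn$. Apply Hoeffding's inequality to the terms with $j>d$, and take a union bound over $\mathcal P$ and a $\frac14$-net. The second term is then at most $C(d\ell+\sqrt{nd\ell})/n\le C\varepsilon$. $\square$

### A.3 Proof of Proposition 3

Slabs $\{x:|u^\top x|\le t\}$ have VC dimension $O(d)$. By the relative VC inequality (Boucheron et al., 2005, Theorem 5.1), with probability at least $1-1/n$, every slab $S$ contains at most $2n\mathbb P(S)+Cd\ell$ samples.

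Let $\delta=\|u-v\|$. By (4) with $j=d$, fewer than $d$ indices satisfy $|(u-v)^\top x_k|>C\delta\sqrt\ell$. Every other index in $B(u,v)$ satisfies $|u^\top x_k|\le C\delta\sqrt\ell$. Hence $|B(u,v)|\le C(n\delta\sqrt\ell+d\ell)$, and (4) gives (7). $\square$

## B Proof of Theorem 2

### B.1 An alignment lemma

Let $g$ have norm $G\in[\frac13,2]$, and put $\phi_i=1-u_i^\top g/G$. Then $\phi_i(0)\le\frac32$, and both $\|u_i-g/G\|^2$ and $\|(I-u_iu_i^\top)g/G\|^2$ are at most $2\phi_i$. Using (1), and expanding $(u_i-g/G)^\top(u_j-g/G)$, we get
$$\dot\phi_i\le-G\phi_i(2-\phi_i)+\sqrt{2\phi_i}\,\|D_i-g\|,\qquad \omega_{ij}\le2(\phi_i+\phi_j). \tag{8}$$

**Lemma 1.** *There is an absolute $\kappa_0>0$ with the following property. If $\sqrt{2\phi_i}\|D_i-g\|\le\kappa_0\phi_i+r$ on $[0,t]$, with $r\le\kappa_0$, then $\phi_i(t)\le C(e^{-1.9Gt}+r)$.*

*Proof.* While $\phi_i\in[\frac1{20},\frac32]$, (8) gives $\dot\phi_i\le-c$. So $\phi_i\le\frac1{20}$ after a bounded time. From then on, $\dot\phi_i\le-1.9G\phi_i+r$. $\square$

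### B.2 The good event

Fix a small absolute $\kappa>0$. It is chosen in Sections B.3–B.5, where all constants are absolute and independent of $\kappa$. Let
$$z_k=x_k/\beta^\top x_k,\qquad E_s=H_s-I,\qquad u_s^\star=g_s/\|g_s\|.$$
Then $\|z_k\|\le R$ and $z_k^\top\beta=1$. Since $R\ge1$, the spectrum of $\Sigma$ lies in $[\frac12,\frac32]$.

**Lemma 2.** *With the probability stated in Theorem 2, the following hold for both signs $s$.*

- *(G1) $\|H_s-\Sigma\|+\|g_s-\Sigma\beta\|\le\kappa$.*
- *(G2) $\|g(\zeta)-g_s\|\le\kappa(\|u-u_s^\star\|+1/R)$ whenever $\|u\|\le1$ and $\zeta\in Z(su)$.*

*Moreover, one of the following holds, and (A) holds in case (a).*

- *(A) The left side of (G1) is at most $\kappa/R$.*
- *(B) $\|E_s\|\le\kappa$, $|z_k^\top g_s-1|\le\kappa$, and $|z_k^\top E_s^jg_s|\le\kappa^j$, for all $k$ and all $j\ge1$.*

Before the proof, note that (G1) and either alternative imply
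$$\|g_s\|\in[\tfrac13,2],\qquad\|\hat\beta_s-\beta\|\le3\kappa,\qquad z_k^\top u_s^\star\ge\tfrac16,\qquad|z_k^\top\hat\beta_s-1|\le3\kappa. \tag{9}$$
Under (A), this follows from $z_k^\top g_s\ge\frac12-\kappa$ and $\|\hat\beta_s-\beta\|\le3\kappa/R$. Under (B), use $\hat\beta_s=\sum_{j\ge0}(-E_s)^jg_s$.

*Proof.* In case (a), Proposition 1, Markov's inequality and (3) bound both $\max_\zeta\|g(\zeta)-\Sigma\beta\|$ and $\|H_s-\Sigma\|$ by $\kappa/(2R)$. This gives (G1), (G2) and (A). In case (b) with $n>d^3$, the same bounds follow from (5).

It remains to treat case (b) with $Cd\log d\le n\le d^3$. Let $\gamma=\sqrt\nu+d^{-1/2}$. For $C$ large, $\gamma\sqrt\ell$ and $\varepsilon$ are as small as we wish. Since $d/2\le\mathbb E\|x\|^2\le\frac32R^2$, we have $\|\Sigma-I\|\le d^{-1/2}$. So (3) and (4) give (G1) and
$$\|E_s\|+\|g_s-\beta\|\le C\gamma,\qquad \|x_k\|^2/n\le C\gamma^2,\qquad|y_k|\le C\sqrt\ell .$$

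*Proof of (B).* Drop the index $s$. Let $E',g'$ be $E,g$ with the $k$-th summand removed. They satisfy the same norm bound and are independent of $x_k$. By sub-Gaussianity and a union bound over $k$, $s$ and $j\ge0$, with probability at least $1-C/n$,
$$|x_k^\top(g'-\beta)|\le C\gamma\sqrt\ell,\qquad|x_k^\top E'^jg'|\le C(C\gamma)^j\sqrt{\ell+j}.$$
Telescoping $E^j-E'^j$ gives
$$x_k^\top E^jg-x_k^\top E'^jg'=\frac{2\cdot\mathbf 1\{k\in S_s\}}n\Big(y_k\,x_k^\top E^jx_k+\sum_{l=0}^{j-1}(x_k^\top E^lx_k)(x_k^\top E'^{\,j-1-l}g')\Big).$$
The right side is at most $(j+1)(C\gamma)^{j+1}\sqrt{\ell+j}$ in absolute value. Therefore $|x_k^\top(g-\beta)|\le C\gamma\sqrt\ell$, and $|x_k^\top E^jg|\le(C\gamma\sqrt\ell)^j$ for $j\geq1$. Dividing by $|\beta^\top x_k|\ge1/K$ proves (B).

*Proof of (G2).* Let $\delta=\|u-u_s^\star\|$, $B=B(u,u_s^\star)$ and $f=|B|/n$. By (9), $\zeta=\zeta(s\beta)$ outside $B$, so we may assume $B\neq\emptyset$. On $B$ we have $|x_k^\top(u-u_s^\star)|\ge1/(6K)$. Thus $\sqrt{|B|}\le C\delta\|X_B\|$, and $f\le C\delta^2$. By (4),
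$$\|g(\zeta)-g_s\|\le\tfrac2n\|X_B\|\|y_B\|\le C\delta\,\tfrac{\|X_B\|^2}{n}\sqrt{\log(e/f)}\le C\delta\big(\varepsilon^2+f\log^{3/2}(e/f)\big).$$
This is at most $\kappa\delta$ when $\delta\le\delta_0$, for some $\delta_0(\kappa,K)>0$. When $\delta>\delta_0$, (5) gives the bound $C\varepsilon\le\kappa\delta_0$. $\square$

From now on we work on this event and assume $\lambda\le\kappa^2/R^2$.

### B.3 Phase 1: entering the teacher's cell

For $i\in I_s$, define $\phi_i$ using $g=g_s$, and let $A_i=a_i/a_i(0)$. Put $G=\min_s\|g_s\|$, and define $t_1$ by $e^{1.9Gt_1}=R^2/\kappa$.

Since $\|X\|^2\le2n$, we have $\|D_i-g(\zeta_i)\|\le4(p_++p_-)$. As long as $p_++p_-\le\kappa/R$, (G2) therefore gives
$$\|D_i-g_s\|\le\kappa\sqrt{2\phi_i}+5\kappa/R.$$
Lemma 1 then applies with $r=C\kappa/R^2$, and $\frac d{dt}\log A_i^2\le2(G+C\kappa)\le2.09G$. For $t\le t_1$, this yields $A_i^2\le(R^2/\kappa)^{1.1}$ and $p_++p_-\le\kappa^{2.9}R^{-1.8}<\kappa/R$. So these estimates hold on all of $[0,t_1]$.

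At time $t_1$ we obtain $\phi_i\le C\kappa/R^2$. By (9), all $z_k^\top u_i(t_1)$ are positive. By (8), for $i,j$ of the same sign,
$$A_iA_j\omega_{ij}\le\Gamma:=C(R^2/\kappa)^{0.1},\qquad\text{and}\qquad\Gamma\lambda\le\kappa/R. \tag{10}$$

### B.4 Phase 2: growth inside the cell

Let $T$ be the first time after $t_1$ at which some $z_k^\top u_i$ vanishes.

**Lemma 3.** *$T=\infty$, and $\|b_s-p_su_i\|\le5\kappa/R$ for all $t\ge t_1$ and $i\in I_s$.*

*Proof.* Fix $s$ and drop it from the notation. On $[t_1,T)$, all neurons of this sign have $D_i=D=H(\hat\beta-b)$. By (2), the bound (10) persists.

*The cluster stays tight.* We have $\omega_{ij}\ge1-\|u_i\|\ge\omega_{ii}/2$ and $A_i^2\omega_{ii}\ge\frac34$. With (10), these give $A_j\le3\Gamma A_i$, and then $\omega_{ij}\le3\Gamma^2/A_j^2$. Hence
$$0\le p-u_i^\top b=\sum_ja_j^2\omega_{ij}\le3\Gamma^2\lambda^2\le3\kappa^2/R^2. \tag{11}$$
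By (1), the quantity $V=(b-\hat\beta)^\top H(b-\hat\beta)$ satisfies
$$\dot V\le-2p\|D\|^2\le-\tfrac23pV. \tag{12}$$
The condition number of $H$ is at most $3+C\kappa$, so $\|b-\hat\beta\|\le\sqrt3+C\kappa$. Then (11) gives $p\le3$. By Cauchy–Schwarz, it also gives $\|b-pu_i\|\le5\kappa/R$. Consequently
$$\dot u_i=g-pEu_i-\mu_iu_i+O(\kappa/R),\qquad\mu_i=p+u_i^\top D. \tag{13}$$

*No exit.* Suppose that $T<\infty$ and $z_k^\top u_i(T)=0$. The left derivative of $z_k^\top u_i$ at $T$ is nonpositive, and by (13) it equals $z_k^\top(g-pEu_i)+O(\kappa)$. We show that this quantity is positive.

Under (A), $g-pEu_i=\hat\beta+E(\hat\beta-b)+O(\kappa/R)$ and $R\|E\|\le\frac12+\kappa$. So the derivative is at least $1-\frac{\sqrt3}2-C\kappa>0$.

Under (B), $\|g-\beta\|\le2\kappa$, and (11) gives $\mu_i=u_i^\top\beta+O(\kappa)$. By (13), $\frac d{dt}u_i^\top\beta=1-(u_i^\top\beta)^2+O(\kappa)$. Hence $u_i^\top\beta\ge\frac34$ and $\mu_i\ge\frac12$ on $[t_1,T]$. Consider the seminorm
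$$N(v)=\sup_{k\le n,\ j\ge1}\kappa^{-j}|z_k^\top E^jv|.$$
It satisfies $N(v)\le R\|v\|$, $N(Ev)\le\kappa N(v)$ and $N(g)\le1$. In particular,
$$N(u_i(t_1))\le N(u^\star)+R\sqrt{2\phi_i(t_1)}\le C.$$
By (13), the upper right derivative of $N(u_i)$ is at most $1+C\kappa-(\frac12-3\kappa)N(u_i)$. So $N(u_i)\le C$ on $[t_1,T]$. It follows that $|z_k^\top Eu_i|\le C\kappa$, and the derivative at $T$ is at least $1-C\kappa>0$. $\square$

### B.5 Phase 3: final convergence

Since $p_s\ge\frac34p_s(0)>0$, (12) shows that $D_i$ decays exponentially. By (1), $\theta(t)$ converges, and $b_s\to\hat\beta_s$. For $x$ in the support, Lemma 3 gives in the limit
$$|p_su_i^\top x-\hat\beta_s^\top x|\le5\kappa|\beta^\top x|.$$

Let $e(x)=\max_s|(\hat\beta_s-\beta)^\top x|$. If $e(x)\le\frac12|\beta^\top x|$, all the $u_i^\top x$ have the sign of $\beta^\top x$, so $h_{\theta_\infty}(x)=\hat h(x)$. By (9), this covers every training input, with strict signs. Near $\theta_\infty$ we thus have
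$$L=\frac1n\sum_s\sum_{k\in S_s}(y_k-b_s^\top x_k)^2,$$
so $\theta_\infty$ is a local minimum.

Under (A), the condition on $e(x)$ holds on the whole support. This proves case (a).

In case (b), by (3), the condition fails with probability at most $4e^{-cn/(d+\ell)}\le1/n$ over $x$. Where it fails, $|h_{\theta_\infty}(x)-\hat h(x)|\le10\kappa|\beta^\top x|\le e(x)$. Hence $|h_{\theta_\infty}(x)-\beta^\top x|\le3e(x)$ on the support, and (3) gives the risk bound. $\square$

## C Proof of Proposition 4

Along any flow, $\frac d{dt}\sum_ia_i^2=\frac4n\sum_k(y_k-h_\theta(x_k))h_\theta(x_k)$. The right side is continuous in $\theta$, so it vanishes at a limit. It therefore suffices to show that, with probability tending to one,
$$Q=\sum_k(y_k-\hat h(x_k))\hat h(x_k)\ne0 .$$

Given $X$, the vectors $\hat\beta_s-\beta$ are independent, with law $\mathcal N(0,\frac2nH_s^{-1})$. With probability tending to one, $|S_-|\ge n/3$ and both $H_s$ have spectrum in $[\frac12,2]$. With probability tending to one, we then also have
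$$|\hat\beta_+^{(1)}-1|\le\tfrac12,\qquad\|\hat\beta_+'\|\ge c\sqrt\nu,\qquad\|\hat\beta_s-\beta\|\le C\sqrt\nu .$$

Condition on $S_+$ and the samples in it. The $x_k'$ with $k\in S_-$ remain i.i.d. uniform. Their one-dimensional marginals have density proportional to $(1-\frac{t^2}{d+1})^{(d-2)/2}$, and this density is at least $ce^{-t^2}$ for $t^2\le d/2$. So each such $k$ has $\hat\beta_+^\top x_k>0$ with probability at least $ce^{-Cn/d}$. This exceeds $cd^{-1/2}$ when $n/(d\log d)$ is small enough. Hence, with probability tending to one, some $k_0\in S_-$ has this property. Almost surely on that event,
$$\hat h(x_{k_0})-\hat\beta_-^\top x_{k_0}=\hat\beta_+^\top x_{k_0}-[\hat\beta_-^\top x_{k_0}]_+\ne0 .$$

On the other hand, with $e$ as in Section B.5, $\sum_ke(x_k)^2\le Cd$. So at least $n/3-Cd\ge d$ indices of $S_-$ satisfy $e(x_k)<\frac12$, and for them $\hat h(x_k)=\hat\beta_-^\top x_k$. These inputs span $\mathbb R^d$. Therefore $(\hat h(x_k))_{k\in S_-}$ is not in the range of $X_{S_-}^\top$.

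This last event depends only on $X$ and $\hat\beta_\pm$. Given $X$, $y_{S_+}$ and $\hat\beta_-$, the component of $y_{S_-}$ orthogonal to that range is standard Gaussian. On the event, $Q$ is a nonconstant affine function of this component. So $Q\ne0$ almost surely. $\square$

## D Proof of Theorem 3

We work on the events of Propositions 2 and 3, with $n$ larger than a constant. Put
$$\rho=\varepsilon\ell,\qquad\Delta=(\sigma+\sqrt\nu)\nu\ell^5 .$$
The hypothesis on $n$ gives $\varepsilon\le\ell^{-9}$ and $\ell^3\Delta\le C\varepsilon\ell^{-2}$. Also $\rho\le r_n$ and $\Delta\ge\varepsilon/n\ge n^{-3/2}$.

### D.1 Stability of the gradient

Call $f(x)=\sum_lc_l[v_l^\top x]_{s_l}$ *local* if $c_l\ge0$, $\sum_lc_l\le4$ and $\|v_l-\beta\|\le\rho$.

**Lemma 4.** *Let $f$ be local and let $u,v$ be within $\rho$ of $\beta$. For $\zeta\in Z(su)$ and $\zeta'\in Z(sv)$,*
$$\|D(\zeta,f)-D(\zeta',f)\|\le\ell^{-2}\|u-v\|+C\Delta.$$

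*Proof.* Let $\delta=\|u-v\|$ and $B=B(u,v)$. We have $\|X_B^\top u\|\le\delta\|X_B\|$. Hence $\|X_B^\top v'\|\le4\rho\|X_B\|$ for every $v'$ within $\rho$ of $\beta$. By (7), the terms $\beta^\top x_k-f(x_k)$ thus contribute at most
$$C\rho\ell^2(\delta+\nu)\le\tfrac12\ell^{-2}\delta+C\Delta.$$
By (6) and (7), the noise contributes at most $C\sigma\varepsilon\ell\sqrt{\delta+\nu}\le\frac12\ell^{-2}\delta+C\Delta$. $\square$

### D.2 Leave-one-out centers

Fix a nonempty $J\subset\{+,-\}$. Let $\bar\beta=(\beta)_{s\in J}$, and let $\mathcal B$ be the ball of radius $\rho$ around $\bar\beta$. For $b=(b_s)_{s\in J}$, define
$$f_b(x)=\sum_{s\in J}[b_s^\top x]_s,\qquad F_s(b)=D(\zeta(sb_s),f_b),\qquad\Phi(b)=b+F(b).$$
Then $F_s(\bar\beta)=\xi_s$. We claim that, for $b,b'\in\mathcal B$,
$$\|\Phi(b)-\Phi(b')\|\le C\ell^{-2}\|b-b'\|+C\Delta. \tag{14}$$

Let $\zeta=\zeta(sb_s)$. By Lemma 4, up to an error of the allowed size, $F_s(b)-F_s(b')$ equals $\frac2n\sum_k\zeta_k(f_{b'}-f_b)(x_k)x_k$. Let $W$ be the union of the sets $B(\beta,v)$ over the components $v$ of $b$ and $b'$. By (7), $\|X_W\|^2\le Cn\ell^2\rho$. Outside $W$, we have $\zeta_k(f_{b'}-f_b)(x_k)=\zeta_k(b_s'-b_s)^\top x_k$. So the sum is $H(\zeta)(b_s'-b_s)+O(\ell^2\rho\|b-b'\|)$, and (5) proves (14).

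**Lemma 5.** *Outside an event of probability at most $4n\pi$, for every $J$ and $k$ there is $b^{(k)}\in\mathcal B$ with*
$$\|F(b^{(k)})\|\le C\Delta,\qquad|x_k^\top b_s^{(k)}|\ge\ell^3\Delta\|x_k\|\quad\text{for all }s\in J.$$

*Proof.* Define $\Phi^{(k)}$ by omitting the $k$-th summand in $F$. Let $b^{(k)}$ be its $n$-th iterate from $\bar\beta$. This is a measurable function of the other samples.

By (4), $\|x_k\|^2\le Cd\ell$. So on $\mathcal B$,
$$\|\Phi-\Phi^{(k)}\|\le C\|x_k\|(|\eta_k|+\rho\|x_k\|)/n\le C\Delta.$$
By (14) and (5), $\Phi^{(k)}$ maps $\mathcal B$ into itself. The distances $\delta_j$ between successive iterates satisfy $\delta_{j+1}\le\delta_j/2+C\Delta$. Hence $b^{(k)}\in\mathcal B$ and $\|F(b^{(k)})\|\le C\Delta$.

By independence, the event $\{b^{(k)}\in\mathcal B,\ |x_k^\top b_s^{(k)}|\le t_n\}$ has unconditional probability at most $\pi$. There are $4n$ triples $(J,s,k)$, and $t_n=\sqrt d\,\ell^4\Delta\ge\ell^3\Delta\|x_k\|$. $\square$

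The rest of the proof is deterministic.

### D.3 Phase 1: alignment

Define $\phi_i$ using $g=\beta$. Let $\omega_s=\max_{i,j\in I_s}\omega_{ij}$ and $t_1=\ell$. While $p_++p_-\le\varepsilon$, (5) gives $\|D_i-\beta\|\le C\varepsilon$, and so $p_++p_-\le\lambda^2e^{3t}$. This remains true up to $t_1$. Lemma 1, with $r=C\varepsilon^2$, and (8) then give at time $t_1$
$$p_s\le n^{-7},\qquad\phi_i\le C\varepsilon^2,\qquad\omega_s\le C\varepsilon^2 .$$

### D.4 Phase 2: growth across hyperplanes

Let $T^*$ be the first time after $t_1$ at which $p_s=2$, or $\|u_i-\beta\|=\rho$, or $p_s\omega_s=\varepsilon^2$, for some $s$ or $i$. Until we show that $T^*=\infty$, all time intervals are truncated at $T^*$. Before $T^*$, the function $h_\theta$ is local.

**Directions.** Let $i\in I_s$. We have
$$h_\theta(x_k)-b_s^\top x_k=\sum_j\pm a_j^2[u_j^\top x_k]_{-s}.$$
When $\zeta_{ik}>0$, the $j$-th term vanishes unless $k\in B(u_i,u_j)$. In that case it is at most $a_j^2|(u_i-u_j)^\top x_k|$ in absolute value. By (7), these terms contribute at most $C\ell^2\rho^2\le\varepsilon$ to $D_i$. Also $\|b_s-p_su_i\|\le p_s\sqrt{2\omega_s}\le2\varepsilon$. So (5) gives
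$$D_i=\beta-p_su_i+O(\varepsilon).$$
The term $-p_su_i$ contributes at most $p_s\omega_{ii}\le\varepsilon^2$ to $\dot\phi_i$. As in (8), it follows that $\dot\phi_i\le-\phi_i/2+C\varepsilon^2$. Therefore
$$\|u_i-\beta\|\le C\varepsilon,\qquad u_i^\top D_i=1-p_s+O(\varepsilon),\qquad\dot p_s=2p_s(1-p_s+O(\varepsilon)). \tag{15}$$

**Masses.** Let $\tau_s$ be the first time at which $p_s=\frac14$. Before $\tau_s$, we have $p_s\le\dot p_s\le3p_s$. Afterwards $\frac14\le p_s\le1+C\varepsilon$, and $|p_s-1|\le C\varepsilon$ from time $\tau_s+\ell$ on. Thus $T^*$ can only be reached through $p_s\omega_s=\varepsilon^2$.

**Spread.** By (2), (15) and Lemma 4,
$$\dot\omega_{ij}\le\big(-2(1-p_s)+4\ell^{-2}\big)\omega_{ij}+C\ell^2\Delta^2 .$$
On $[t_1,\tau_s]$, this gives $\omega_s\le C\varepsilon^2e^{-(t-t_1)}+C\ell^2\Delta^2$. On the same interval, $p_s\le p_s^{1/3}\le n^{-7/3}e^{t-t_1}$. Since $\Delta\ge\varepsilon/n$, we obtain
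$$p_s\omega_s\le C\ell^2\Delta^2\quad\text{on }[t_1,\tau_s]. \tag{16}$$
After $\tau_s$, we have $\dot\omega_{ij}\le5\ell^{-2}\omega_{ij}+C\ell^2\Delta^2$. Hence
$$\omega_s(t')\le2\omega_s(t)+C\ell^3\Delta^2\quad\text{for }\tau_s\le t\le t'\le t+22\ell. \tag{17}$$

### D.5 Phase 3: trapping in a cell

**Lemma 6.** *Let $J\neq\emptyset$ and $T<T'\le T^*$, where $T'=\infty$ is allowed. For $s\in J$, suppose that $T\ge\tau_s+10\ell$ and that $\omega_s\le\ell^4\Delta^2$ on $[T-9\ell,T]$. Suppose also that $\tilde p=\sum_{s\notin J}p_s$ satisfies $\tilde p\le\Delta$ on $[T-9\ell,T')$ and $\int_T^{T'}\tilde p\le\Delta$.*

*Then on $[T,T')$, for each $s\in J$, the neurons $i\in I_s$ share one constant pattern, and*
$$|x_k^\top u_i|\ge\tfrac14\ell^3\Delta\|x_k\|\ \text{ for all }k,\qquad\int_T^{T'}\|D_i\|\le C\ell^2\Delta,\qquad\omega_s\le2\omega_s(T).$$

*Proof.* Let $b=(b_s)_{s\in J}$. Let $M$ be block diagonal, with blocks $\sum_{i\in I_s}a_i^2(I+u_iu_i^\top)$. By Section D.4, from time $T-9\ell$ on, $b\in\mathcal B$ and the spectrum of $M$ lies in $[\frac12,4]$.

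*Approach.* On $[T-9\ell,T]$, we have $\|u_i-b_s/p_s\|\le2\ell^2\Delta$. In $D_i$, first replace $\zeta_i$ by $\zeta(sb_s)$, using Lemma 4. Then replace $h_\theta$ by $f_b$, using $\|X\|^2\le Cn$. This gives $D_i=F_s(b)+O(\ell^2\Delta)$, and hence $\dot b=MF(b)+O(\ell^2\Delta)$. By (14) and Lemma 5,
$$F(b)=b^{(k)}-b+O(\ell^{-2}\|b-b^{(k)}\|+\Delta).$$
So $\frac d{dt}\|b-b^{(k)}\|\le-\frac14\|b-b^{(k)}\|+C\ell^2\Delta$. Integrating over the time $9\ell$ gives, for every $k$,
$$\|b(T)-b^{(k)}\|+\|F(b(T))\|\le C\ell^2\Delta .$$
Each $p_su_i(T)$ is therefore within $C\ell^2\Delta$ of $b_s^{(k)}$. By Lemma 5, $x_k^\top u_i(T)$ has the sign of $x_k^\top b_s^{(k)}$ and absolute value at least $\frac12\ell^3\Delta\|x_k\|$. So the neurons in $I_s$ share a pattern $\zeta^s$ at time $T$.

*Confinement.* While these patterns persist, $F=-\nabla q$, where
$$q(b)=\frac1n\sum_k\Big(y_k-\sum_{s\in J}\zeta^s_k\,b_s^\top x_k\Big)^2 .$$
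The Hessian $\mathcal H$ of $q$ has diagonal blocks $I+O(\varepsilon)$, by (5). Its off-diagonal block, if any, involves only indices in $B(b_+(T),b_-(T))$, so it has norm $O(\ell^2\rho)$ by (7). Thus the spectrum of $\mathcal H$ lies in $[\frac12,2]$.

Now $D_i=F_s(b)+O(\tilde p)$, and so $\frac d{dt}F=-\mathcal HMF+O(\tilde p)$. The quantity $U=(F^\top\mathcal H^{-1}F)^{1/2}$ therefore satisfies
$$\dot U\le-cU+C\tilde p. \tag{18}$$
Hence $\int\|D_i\|\le C\ell^2\Delta$. By (1), $u_i$ and $\log|a_i|$ move by at most this amount, which is less than $\frac14\ell^3\Delta$. So the patterns persist up to $T'$. Finally, $a_ia_j\omega_{ij}$ is constant by (2), which gives the bound on $\omega_s$. $\square$

### D.6 Phase 4: final convergence

Assume without loss of generality that $\tau_+\le\tau_-$. Let $\tau'$ be the first time at which $p_-=\Delta$. Since $\dot p_-\ge p_-$ before $\tau_-$, we have $\int_{t_1}^{\tau'}p_-\le\Delta$ and $\tau_-\le\tau'+2\ell$.

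If $\tau'>\tau_++10\ell$, then (16) and (17) let us apply Lemma 6 with $J=\{+\}$ on $[\tau_++10\ell,\tau')$. So $\omega_+$ at most doubles on this interval. Whether or not this interval is empty, the rest of $[\tau_+,\tau_-+10\ell]$ consists of at most two intervals, of total length at most $22\ell$. By (16) and (17), for both signs,
$$\omega_s\le C\ell^3\Delta^2\quad\text{on }[\tau_s,\tau_-+10\ell].$$

We can now apply Lemma 6 with $J=\{+,-\}$, $T=\tau_-+10\ell$ and $T'=T^*$. Altogether, $p_s\omega_s\le C\ell^3\Delta^2<\varepsilon^2/2$ on $[t_1,T^*)$. By continuity, $T^*=\infty$.

Each $D_i$ is integrable, so $\theta(t)$ converges by (1). By (18), the limit $b^\infty$ satisfies $F(b^\infty)=0$, so it minimizes $q$. No $x_k^\top u_i$ vanishes in the limit. Hence $L(\theta)=q(b(\theta))$ near $\theta_\infty$, and $\theta_\infty$ is a local minimum.

It remains to compare the limit with $\hat h$. Apply (14) to $b^\infty=\Phi(b^\infty)$ and $\bar\beta$. With (5), this gives $\|b^\infty-\bar\beta\|\le C(\sigma\varepsilon+\Delta)$, and then
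$$\|b_s^\infty-\beta-\xi_s\|\le C(\sigma\varepsilon\ell^{-2}+\Delta).$$
Moreover, $\hat\beta_s=\beta+\xi_s+O(\sigma\varepsilon^2)$ and $\|u_i-b_s^\infty/p_s\|\le C\ell^2\Delta$. The maps $[\cdot]_s$ are $1$-Lipschitz and $\Sigma=I$, so
$$\big(\mathbb E_x(h_{\theta_\infty}-\hat h)^2\big)^{1/2}\le C(\sigma\varepsilon\ell^{-2}+\ell^2\Delta)\le C(\sigma\sqrt\nu/\ell+\nu^{3/2}\ell^7).\qquad\square$$

### D.7 Proof of Corollary 1

Let $\|u-\beta\|\le r_n$, and write $u=u_1\beta+u_\perp$. Then $u_1\ge\frac12$ and $\|u_\perp\|\le r_n$. Assumption 3 gives $\pi\le2Kt_n$, which proves item 1.

For item 2, condition on the component of $x$ orthogonal to $\beta$. The event $|u^\top x|\le t_n$ confines $\beta^\top x$ to an interval of length at most $4t_n$, on which $|z|\le2(t_n+|u_\perp^\top x|)$. By sub-Gaussianity,
$$\mathbb P(|u^\top x|\le t_n)\le C_\alpha t_n\,\mathbb E(t_n+|u_\perp^\top x|)^\alpha\le C_\alpha t_n(t_n+r_n)^\alpha .$$
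Substituting the values of $t_n$ and $r_n$ proves item 2. $\square$
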